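# A quadratic law for the optimal bandwidth in long-run variance estimation of nonlinear autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail postcoloring estimates the leading autocovariances of a time series directly and takes the rest from a parametric model. It can reach the parametric rate when that model is correct. We ask what can be achieved without a parametric model. Consider a stationary series in $[0,1]$ whose conditional density given the past depends on $q$ lags, is positive, and has Hölder smoothness $\beta$. For every $q$ and every $\beta>0$, we construct a postcolored estimator of the long-run variance that is $n^{1/2}$-consistent and asymptotically normal. Its bandwidth is
$$m=\frac{\lfloor (q+1)^2/4\rfloor}{2\beta}+O(q),$$
and we prove that this is optimal to within one lag: the local minimax truncated mean-squared error, over all estimators, lies between the information bounds for Markov models of orders $\max(m-1,q)$ and $m$. It equals the latter unless $\beta$ lies in one of an explicit sequence of disjoint intervals, which are single points when $q\le2$. A single estimator attains the parametric rate for all $q$ and $\beta$.

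## 1 Introduction

Inference on the mean of a dependent sequence requires its long-run variance (LRV). For a stationary series $\{X_t\}$ with mean $\mu$ and autocovariances $\gamma_j$, this is $v=\sum_{j\in\mathbb Z}\gamma_j$. The usual estimator is $\sum_jK(j/\ell)\tilde\gamma_j$, where $\tilde\gamma_j$ is the sample autocovariance, $K$ is a kernel and $\ell$ is a bandwidth. Its variance is asymptotically $4Av^2\ell/n$, with $A=\int_0^\infty K^2$ (Andrews, 1991). The bandwidth must diverge to remove the bias, so the parametric rate is lost. This remains so for flat-top kernels under geometric decay (Politis, 2011).

Prewhitening (Andrews and Monahan, 1992) and tail postcoloring (Liu and Chan, 2026) use a parametric model to shorten the bandwidth. Tail postcoloring multiplies the kernel estimator by the factor that would remove its truncation bias under a fitted coloring model. If the model is correct, a bounded bandwidth suffices. Otherwise the optimal bandwidth generally diverges at the usual rate. Liu and Chan therefore combine several coloring models, to improve the chance that one is correct.

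This leaves two questions. Can the tail be learned nonparametrically while the bandwidth stays bounded? If so, how many lags must still be estimated directly?

We answer both for nonlinear autoregressions of order $q$ on $[0,1]$, with a positive conditional density of Hölder smoothness $\beta$. A bounded bandwidth always suffices. Classical efficiency theory suggests that $q$ lags are enough, as in a linear autoregression. This is true when $\beta>q/4$ and false when $\beta<q/4$. For fixed $\beta$ and large $q$, about $q^2/(8\beta)$ lags are needed. The lower bound applies to every estimator, and the number of lags depends on neither the sample size nor the strength of the autocorrelation.

The quadratic growth comes from the overlap between successive windows $(X_{t-q},\ldots,X_t)$. Two windows that are $G$ steps apart share $q+1-G$ observations. Dependence that is too fine to be learned can be passed between the windows through these observations. A longer step carries it further, while a larger overlap hides it more cheaply. The balance is governed by the maximum of $G(q+1-G)$.

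Section 2 gives the setting and the information bounds. Section 3 defines the estimator and states the main results. Section 4 treats unknown $q$ and $\beta$, and multivariate series. Section 5 discusses related work and limitations. All proofs are in the appendix.

## 2 Notation, setting and information bounds

Let $C^\beta$ be the space of functions on a unit cube whose derivatives up to order $\lceil\beta\rceil-1$ are bounded, those of the highest order being Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ in the maximum distance. Its norm is $\|\cdot\|_{C^\beta}$. The norm $\|\cdot\|_2$ refers to Lebesgue measure. Write
$$Y_t=(X_{t-q+1},\ldots,X_t),\qquad W_t=(X_{t-q},\ldots,X_t),\qquad \dot X_t=X_t-\mu .$$

**Assumption 2.1.** The series $\{X_t\}$ is stationary with values in $[0,1]$. The conditional density of $X_t$ given the past is $p(W_t)$, where $p\ge1/M$ and $\|p\|_{C^\beta}\le M$.

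Denote this class by $\mathcal P(q,\beta,M)$. We observe $X_1,\ldots,X_n$. Let $P$ be the transition operator of the Markov chain $\{Y_t\}$, and let $\pi$ be its stationary density. Define
$$w(y)=\sum_{j\ge1}\mathsf E(\dot X_j\mid Y_0=y),\qquad u(y)=\sum_{j\ge0}\mathsf E(\dot X_{-j}\mid Y_0=y).$$
The forward and backward martingale differences of Gordin (1969) are
$$D_t=\dot X_t+w(Y_t)-w(Y_{t-1}),\qquad D_t^*=\dot X_t+u(Y_{t-1})-u(Y_t).$$
Both are functions of $W_t$. Let
$$\chi(y)=\sum_{j\ge0}\mathsf E\{\dot X_j^2+2\dot X_jw(Y_j)-v\mid Y_0=y\},$$
and put
$$s_{0,t}=2u(Y_{t-1})D_t+\chi(Y_t)-P\chi(Y_{t-1}),\qquad s_{j,t}=2D^*_{t-j}D_t\quad(j\ge1).$$
The variances that appear in our results are
$$V_{q+k}(p)=\sum_{j=0}^k\mathsf E(s_{j,0}^2)\qquad(k\ge0).\tag{2.1}$$

The sum $s_{0,t}+\cdots+s_{k,t}$ is the efficient influence function of $v$ when the series is only known to be Markov of order $q+k$. Thus $V_m$ is the classical information bound for order $m$. The proofs use only the definition (2.1).

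By Lemma A.1, $V_m$ is strictly increasing in $m$, and $V_m=4v^2m+O(1)$ as $m\to\infty$. So $V_m/n$ behaves like the variance of a truncated-kernel estimator with bandwidth $m$.

Following Andrews (1991) and Liu and Chan (2026), we use truncated mean-squared error. For a positive conditional density $p_0\in C^\beta$, the lower local minimax risk is
$$\underline{\mathcal R}(p_0)=\lim_{\delta\downarrow0}\lim_{T\to\infty}\liminf_{n\to\infty}\ \inf_{\hat v}\ \sup_{\|p-p_0\|_{C^\beta}\le\delta}\mathsf E_p\min\big[n\{\hat v-v(p)\}^2,\,T\big].$$
The infimum is over all estimators, and the supremum is over conditional densities of order $q$. Define $\overline{\mathcal R}(p_0)$ in the same way with $\limsup$.

## 3 Nonparametric tail postcoloring

### 3.1 Motivation and construction

The tail $\sum_{j>k}\gamma_j$ is the covariance of $X_0$ with $X_{k+1}+X_{k+2}+\cdots$. We replace this sum by a prediction. First we regress it on $Y_k$. We then regress the residual on $Y_{k-1}$, the new residual on $Y_{k-2}$, and so on down to $Y_0$. A component of the dependence causes bias only if all $k+1$ regressions miss it.

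The regressions must use the overlap between windows. They must be able to resolve a few coordinates very finely, or many coordinates coarsely. We therefore use a hyperbolic cross (Smolyak, 1963), although the smoothness assumption is isotropic.

Let $E_j$ be the orthogonal projection of $L^2[0,1]$ onto the piecewise polynomials of degree at most $\kappa$ on $2^j$ equal intervals. Put $\Delta_0=E_0$ and $\Delta_j=E_j-E_{j-1}$, as in Alpert (1993). On $L^2([0,1]^q)$ define the projection
$$\Pi=\sum_{j_1+\cdots+j_q\le j_*}\Delta_{j_1}\otimes\cdots\otimes\Delta_{j_q},\qquad j_*=\lfloor(1-\epsilon)\log_2n\rfloor ,$$
and write $\Pi(y,z)$ for its kernel.

**Definition 3.1 (Iterated tail postcoloring).** Fix $\epsilon\in(0,1)$ and integers $k\ge0$, $L\ge1$ and $\kappa\ge\beta$. Let $b=\lceil(\log n)^2\rceil$ and $N=\lfloor n/b^2\rfloor$. Group the times $2b,6b,10b,\ldots$ into consecutive batches of size $N$, and attach the segment $X_{t-b},\ldots,X_{t+b}$ to time $t$. The first $(k+1)L+1$ batches are used for training.

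1. From the first batch, compute the pilot estimators $\hat\omega$ of $1/\pi$ and $\hat u$ of $u$ given by Lemma A.2.

2. Start with $R_t=X_{t+1}+\cdots+X_{t+b}$. For $i=0,\ldots,k$ in turn, repeat the following $L$ times, each time with a new batch. Compute
$$\hat f(y)=\frac1N\sum_{t\in\text{batch}}\Pi(y,Y_{t-i})\,\hat\omega(Y_{t-i})\,R_t,$$
and replace $R_t$ by $R_t-\hat f(Y_{t-i})$ for all $t$. Let $F_t$ be the total amount subtracted. It is a function of $Y_{t-k},\ldots,Y_t$.

3. Let $\widetilde{\mathsf{Cov}}$ denote sample covariance over $4bN\{(k+1)L+1\}\le t<n-k$. The estimator is
$$\hat v_{q+k}=\widetilde{\mathsf{Cov}}\Big(X_t,\;X_t+2\sum_{j=1}^kX_{t+j}+2F_{t+k}\Big)+2\,\widetilde{\mathsf{Cov}}\big\{\hat u(Y_t),\;X_{t+k+1}+F_{t+k+1}-F_{t+k}\big\}.\tag{3.1}$$

The first term is a truncated-kernel estimator with the predicted tail added back. The second removes the first-order effect of the training noise. Each summand involves observations at most $q+k$ steps apart, so we call $q+k$ the bandwidth. Training uses a vanishing fraction of the sample.

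### 3.2 Optimal bandwidth

Two sequences of thresholds govern the problem. Set $\underline c_0=\overline c_0=0$. For $k\ge1$, define
$$\underline c_k=\min_{G_1+\cdots+G_J\le k}\ \frac{(J+1)k}{\sum_{i=1}^JG_i(q+1-G_i)},\tag{3.2}$$
$$\overline c_k=\min_{G_1+\cdots+G_J=k}\Big\{\sum_{i=1}^J\frac1{q+1-G_i}+\max_{i\le J}\frac1{q+1-G_i}\Big\}.\tag{3.3}$$
Both minima are over $J\ge1$ and $G_1,\ldots,G_J\in\{1,\ldots,q\}$. Let
$$H=\lfloor(q+1)/2\rfloor,\qquad \Lambda=H(q+1-H)=\lfloor(q+1)^2/4\rfloor .$$

**Proposition 3.1 (Thresholds).** For every $k\ge1$,
$$k/\Lambda\le\underline c_k\le\overline c_k<\underline c_{k+1},\qquad \overline c_k\le(k+H+2)/\Lambda .$$
If $k\le H$, then $\underline c_k=\overline c_k=2/(q+1-k)$. If $H$ divides $k$, then $\underline c_k=\overline c_k=(k+H)/\Lambda$.

**Theorem 3.2 (Parametric rate).** Let $k\ge0$ and $1/(2\beta)<\underline c_{k+1}$. There are $L$, $\epsilon$ and $\kappa$, depending only on $(q,\beta,k)$, with the following property. For every $M$ and every sequence $p_n\in\mathcal P(q,\beta,M)$ such that $V_{q+k}(p_n)\to V$,
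$$n^{1/2}\{\hat v_{q+k}-v(p_n)\}\Rightarrow \mathrm N(0,V).$$

**Theorem 3.3 (Lower bound).** Let $k\ge0$ and $1/(2\beta)>\overline c_k$. Then $\underline{\mathcal R}(p_0)\ge V_{q+k}(p_0)$ for every positive conditional density $p_0\in C^\beta$ of order $q$.

Because the thresholds interlace, the two theorems combine as follows.

**Corollary 3.4 (Quadratic law).** Let $k$ be the largest integer with $\underline c_k\le1/(2\beta)$, and let $m=q+k$. Then
$$-3<m-\frac{\lfloor(q+1)^2/4\rfloor}{2\beta}\le q .$$
For every positive conditional density $p_0\in C^\beta$ of order $q$,
$$V_{\max(m-1,q)}(p_0)\le\underline{\mathcal R}(p_0)\le\overline{\mathcal R}(p_0)\le V_m(p_0).$$
If $1/(2\beta)$ lies in none of the intervals $[\underline c_j,\overline c_j]$, $j\ge1$, then
$$\underline{\mathcal R}(p_0)=\overline{\mathcal R}(p_0)=V_m(p_0),$$
and $\hat v_m$ is locally asymptotically minimax.

Every interval $(\overline c_k,\underline c_{k+1})$ is nonempty. Hence each of $V_q,V_{q+1},\ldots$ is the exact minimax constant for an interval of values of $\beta$.

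### 3.3 Examples

**Example 3.1 (The first steps).** The classical bound $V_q$ is attained when $\beta>q/4$. For $1\le k<H$, the minimax constant is exactly $V_{q+k}$ when $(q-k)/4<\beta<(q+1-k)/4$.

**Example 3.2 (Low orders).** If $q\le2$, then $H=1$ and $\underline c_k=\overline c_k=(k+1)/q$ for all $k\ge1$. For $q=2$, the minimax constant is $V_m$ with $m=\max(2,\lfloor1/\beta\rfloor+1)$, provided that $1/\beta\notin\{2,3,\ldots\}$.

**Example 3.3 (The cost of nonlinearity).** Suppose that the observations are independent under $p_0$. Then $D_t=\dot X_t$, $D_t^*=\dot X_{t-q}$ and
$$V_m=\mathsf{Var}(\dot X_0^2)+4m\gamma_0^2 .$$
The plug-in estimator from a linear autoregression of order $q$ has asymptotic variance $V_q$. Allowing for nonlinear dependence of the same order raises this to $V_m$. For $\beta$ slightly below one, $m=27$ when $q=12$, and $m=65$ when $q=20$. For fixed $\beta$, the ratio $V_m/V_q$ is asymptotic to $q/(8\beta)$ as $q\to\infty$.

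## 4 Generalization and extension

### 4.1 Unknown order and smoothness

Liu and Chan (2026) seek the parametric rate when one of finitely many parametric models is correct. The next result gives that rate over infinitely many nonparametric models.

**Corollary 4.1.** There is a single sequence of estimators $\hat v$ such that, for all $q\ge1$, $\beta>0$ and $M$,
$$\lim_{T\to\infty}\limsup_{n\to\infty}\sup_{p\in\mathcal P(q,\beta,M)}\Pr\{n^{1/2}|\hat v-v(p)|>T\}=0 .$$

This estimator adapts in rate. We do not claim that it attains the constant in Corollary 3.4.

### 4.2 Multivariate time series

**Proposition 4.2.** Suppose that we observe a series $Z_t\in[0,1]^d$ satisfying Assumption 2.1 with $[0,1]^d$ in place of $[0,1]$. Let $X_t=g(Z_t)$ for a known nonconstant $g\in C^\beta$, and form $Y_t$ and $W_t$ from $\{Z_t\}$. Then Theorems 3.2 and 3.3 and Corollary 3.4 hold with $1/(2\beta)$ replaced by $d/(2\beta)$. The estimator uses dyadic cubes in place of intervals, and $j_*=\lfloor(1-\epsilon)d^{-1}\log_2n\rfloor$.

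## 5 Discussion and comparison with similar approaches

Existing routes to the parametric rate use information that is not available here.

- Regenerative estimators use a recurrent atom or a known minorization (Hobert et al., 2002). Bertail and Clémençon (2006) approximate the regenerations from an estimated transition density, and their guarantees depend on the accuracy of that estimate.
- Agrawal et al. (2024) obtain mean-squared error $O(1/n)$ for finite-state chains. With function approximation, their method targets an approximation of $v$.
- Douc et al. (2022) simulate coupled copies of the chain. Fan and Glynn (2026) study efficient estimation of expectations when the recursion is known and its driving noise is observed.

Berg and Song (2023) also avoid parametric models. They use reversibility to constrain the autocovariances, and they prove consistency.

Greenwood and Wefelmeyer (1995) showed that empirical averages of two successive states of a Markov chain are efficient. Schick and Wefelmeyer (2002) studied longer blocks, where the Markov property improves on empirical averages. These are the closest published efficiency results that we know. Corollary 3.4 measures how much of this improvement can be realized for an autoregression of order $q$.

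It is known that an information bound can be unattainable under low smoothness (Ritov and Bickel, 1990; Robins and Ritov, 1997). Our first threshold, $\beta=q/4$, is the familiar one for quadratic functionals (Bickel and Ritov, 1988). For those functionals the rate deteriorates below the threshold. Here the rate survives, and the constant increases.

Several tools are borrowed. Refitting residuals is $L^2$-boosting (Bühlmann and Yu, 2003). Repeated bias correction with nearly $n$ basis functions is related to higher-order influence functions (Robins et al., 2008), and to the iterated debiasing of Shi et al. (2021) for Markov decision processes. Comparing two mixtures of finely perturbed densities follows Robins et al. (2009). The change of phases in our lower bound is a gauge transformation, as used for spin systems (Nishimori, 1981), and the localization step is an argument of Dobrushin's (1970) type. What is specific to autoregressions is the accounting of resolution across overlapping windows, which gives (3.2) and (3.3).

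The results have limits. When $1/(2\beta)\in[\underline c_k,\overline c_k]$, we only locate the minimax constant between two successive information bounds. The order $q$ is fixed, the observations are bounded, and the density is bounded away from zero. The estimator was designed to establish attainability, and we have not studied it in finite samples.

## Appendix A. Technical proofs

Constants $C$ may depend on the fixed parameters, but not on $n$ or on $p\in\mathcal P(q,\beta,M)$. We write $x\lesssim y$ for $x\le C(\log n)^Cy$.

We use the following form of McLeish's (1974) theorem. Suppose that the entries of a martingale difference array are bounded by constants tending to zero, and that the row sums of squares converge in probability to $V$. Then the row sums converge in law to $\mathrm N(0,V)$.

### A.1 Lemmas

A *coboundary* is a finite sum of differences between a bounded function of finitely many observations and a time shift of that function. Define
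$$U_k=\dot X_0\Big\{\dot X_0+2\sum_{j=1}^k\dot X_j+2w(Y_k)\Big\}+2u(Y_0)D_{k+1}.$$

**Lemma A.1.** The following hold over $\mathcal P(q,\beta,M)$, for some $\rho<1$.

(i) For $j\ge q$, $P^j$ has a density that is uniformly within $C\rho^j$ of $\pi$. If $\Phi$ is a function of a fixed number of consecutive observations, the average of $n$ successive shifts of $\Phi$ has variance at most $C\,\mathsf E(\Phi^2)/n$.

(ii) The functions $\pi$, $1/\pi$, $u$, $w$ and $\chi$ have $C^\beta$ norms at most $C$. So does $y\mapsto\mathsf E(X_j\mid Y_0=y)$, uniformly in $j\ge1$.

(iii) The variables $s_{j,t}$ are bounded martingale differences in $t$, and are orthogonal in $j$. We have $\mathsf E(U_k)=v$, and $U_k-v-\sum_{j\le k}s_{j,0}$ is a coboundary.

(iv) $V_m(p)$ is continuous in $p$ under the supremum norm and is strictly increasing in $m$. Also $V_m=4v^2m+O(1)$.

**Lemma A.2.** Let $c=\min(\beta,1)/(5q)$. From $N$ independent stationary segments, one can construct $\hat\omega$ and $\hat u$ with $C^\beta$ norms at most $\log n$ such that
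$$\|\hat\omega-1/\pi\|_\infty+\|\hat u-u\|_\infty\le n^{-c}$$
with probability tending to one, uniformly over $\mathcal P(q,\beta,M)$.

**Lemma A.3.** Let $f\in C^\beta$ on $[0,1]$, let $0\le j'<j$, and let $h$ be in the range of $E_{j'}$. Then
$$\|(I-E_{j-1})(fh)\|_2\le C\|f\|_{C^\beta}\big\{2^{-\beta j}+2^{-(j-j')(\kappa-\lceil\beta\rceil+1)}\big\}\|h\|_2 .$$

**Lemma A.4.** For a finitely supported sequence $a_t\ge0$, define
$$\operatorname{cap}_i(a)=\sum_{s=i-q+1}^{i}\min\Big(\max_{s\le t\le i}a_t,\ \max_{i<t\le s+q}a_t\Big).$$
If $\operatorname{cap}_i(a)\ge1$ for $k$ consecutive values of $i$, then $\sum_ta_t\ge\underline c_k$.

### A.2 Proof of main results

#### Proof of Proposition 3.1

Write $Q=q+1$ and $\Sigma=\sum_iG_i(Q-G_i)$. Since $\Sigma\le J\Lambda$, we have $\underline c_k\ge k/\Lambda$.

*Proof that $\underline c_k\le\overline c_k$.* Take $G_1\le\cdots\le G_J$ attaining $\overline c_k$. Put
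$$r_i=Q-G_i,\qquad \lambda_i=1/r_{i+1}\quad(0\le i<J),\qquad\lambda_J=1/r_J .\tag{A.1}$$
Then $\sum_i\lambda_i=\overline c_k$ and $\min(\lambda_{i-1},\lambda_i)\ge1/r_i$. Place $\lambda_i$ at time $t_i=G_1+\cdots+G_i$, with $t_0=0$, and place zero elsewhere. If $t_{l-1}\le i<t_l$, each of the $r_l$ indices $s\in[t_l-q,t_{l-1}]$ contributes at least $1/r_l$ to $\operatorname{cap}_i$. Lemma A.4 gives the claim.

*An upper bound on $\overline c_k$.* Let $H'=Q-H$ and $e=H'-H\in\{0,1\}$. Split $k$ as evenly as possible into $\lceil k/H\rceil$ parts $H-d_i$. Then $\sum_id_i<H$, and $d_0\le d_i\le d_0+1$, where $d_0=\min_id_i\ge0$. We have
$$\frac{\Lambda}{H'+d_i}=H-d_i+\frac{d_i(d_i+e)}{H'+d_i},\qquad\frac{\Lambda}{H'+d_0}=H-\frac{Hd_0}{H'+d_0}.$$
Therefore
$$\Lambda\overline c_k\le k+H+\frac{H(d_0+1+e)-Hd_0}{H'+d_0}\le k+H+1+e.\tag{A.2}$$

*Proof that $\overline c_k<\underline c_{k+1}$.* Let $G_1,\ldots,G_J$ attain $\underline c_{k+1}$.

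Suppose first that $k+1\le JH$. Write $k+1=JG+i$ with $1\le i\le J$, and let $r=Q-G$. Then $G+1\le H$. The function $x(Q-x)$ is concave, and it increases on $[0,H]$. So $\Sigma$ is at most its value at the most even split of $k+1$, which is
$$\Sigma'=(k+1)r-i(G+1)\le J(G+1)(r-1).$$
Hence
$$\underline c_{k+1}\ge\frac{J+1}{r}+\frac{(J+1)i(G+1)}{r\Sigma'}>\frac{J+1}r+\frac{i}{r(r-1)}.$$
The right side is at least $\overline c_k$. To see this, split $k$ into $i-1$ parts $G+1$ and $J-i+1$ parts $G$, dropping any zero parts.

Now suppose that $k\ge JH$. Write $k=J'H+i$ with $0\le i<H$, so that $J'\ge J$. From $\Sigma\le J\Lambda$,
$$\Lambda\underline c_{k+1}\ge(k+1)(1+1/J')=k+H+1+(i+1)/J'.$$
If $e=0$ or $i>J'$, this exceeds the bound (A.2). If $e=1$ and $i\le J'$, split $k$ into parts $H$ and $H+1$. Both satisfy $1/(Q-G)=G/\Lambda$, so $\Lambda\overline c_k\le k+H+1$.

*The cases of equality.* Let $k=J_0G$, where either $J_0=1$ and $G\le H$, or $G=H$. Then $\overline c_k\le(J_0+1)/(Q-G)$. We show that every ratio in (3.2) is at least this large. If $J\ge J_0$, concavity gives $\Sigma\le k(Q-k/J)$, and
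$$(J+1)(Q-G)-(J_0+1)(Q-k/J)=(J-J_0)\{Q-G(J+J_0+1)/J\}\ge0 .$$
If $J<J_0$, then $G=H$, and the bound $\Sigma\le J\Lambda$ suffices. ∎

#### Proof of Theorem 3.2

The training segments and the stretch used in (3.1) are separated by at least $b-q$ steps. By Lemma A.1(i), their joint law is within $Cn\rho^b=o(1)$, in total variation, of the law under which they are independent. We work under that law.

Condition on pilots satisfying Lemma A.2, and put $\eta=1-\hat\omega\pi$. Then $\|\eta\|_\infty\lesssim n^{-c}$ and $\|\eta\|_{C^\beta}\lesssim1$. We also write $\eta$ for multiplication by this function. Take $L=\lceil2/c\rceil$. The values of $\epsilon$ and $\kappa$ are chosen in Step 3.

*Step 1: the training noise.* At any stage with index $i$, let $e(y)=\mathsf E(R_t\mid Y_{t-i}=y)$, with the functions fitted so far held fixed. Initially $e=e_0$, where $e_0=w+b\mu+O(\rho^b)$ and $\|e_0\|_{C^\beta}\lesssim1$.

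A fit equals $\Pi(\hat\omega\pi e)+\nu$, where $\nu$ is centered given the earlier batches. It changes $e$ to
$$(I-\Pi+\Pi\eta)e-\nu .\tag{A.3}$$
Passing from $i$ to $i+1$ changes $e$ to $Pe$.

The kernel of $\Delta_j$ is bounded by $C2^j$ and has bounded absolute integral. Hence
$$\sup_y\int|\Pi(y,z)|\,dz\lesssim1,\qquad\sup_y\int\Pi(y,z)^2\,dz\lesssim n^{1-\epsilon}.$$
For a random function $f$, let $\|f\|_*=\sup_y\{\mathsf Ef(y)^2\}^{1/2}$. By Minkowski's inequality, $P$ and $\Pi$ have norms $\lesssim1$ for $\|\cdot\|_*$.

Suppose that the earlier fits have $\|\hat f\|_*\lesssim1$. They are independent of the current batch, so $\mathsf E(R_t^2\mid Y_{t-i}=y)\lesssim1$, where the expectation also averages over those fits. Since $\nu$ is an average of $N$ conditionally independent centered terms,
$$\|\nu\|_*\lesssim n^{-\epsilon/2},\qquad \mathsf E\Big(\int\varphi\nu\Big)^2\lesssim\frac{\|\varphi\|_2^2}{n}\quad\text{for nonrandom }\varphi.\tag{A.4}$$
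The new fit then also has $\|\hat f\|_*\lesssim1$. By induction, (A.4) holds at each of the finitely many stages.

The operator $\Pi$ reproduces piecewise polynomials with resolution $\lfloor j_*/q\rfloor$ in every coordinate. So $\|(I-\Pi)e_0\|_\infty\lesssim2^{-\beta j_*/q}$. By (A.3), $\|e\|_*$ is polynomially small in $n$ after the first fit and at all later stages. All fits after the first are therefore polynomially small too. For $t$ in the stretch used in (3.1), this gives
$$\mathsf E\{F_t-w(Y_t)-b\mu\}^2\to0.\tag{A.5}$$

*Step 2: expansion of the estimator.* Let $v'$ be (3.1) with population covariances, given the training data. A sample covariance is the average product of the variables centered at their population means, minus a product of two centered averages. The latter product is $O_p(1/n)$, by Lemma A.1(i).

By (A.5) and Lemma A.2, the sum of the centered products in (3.1) differs from the shift of $U_k$ by a term whose second moment tends to zero. Apply Lemma A.1(i) to this term, conditionally on the training data, and then use Lemma A.1(iii). We obtain
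$$\hat v_{q+k}-v'=\frac1n\sum_{t}\sum_{j\le k}s_{j,t}+o_p(n^{-1/2}),\tag{A.6}$$
where $t$ runs over $n-o(n)$ consecutive times. By Lemma A.1 and McLeish's theorem, $n^{1/2}(\hat v_{q+k}-v')\Rightarrow\mathrm N(0,V)$.

It remains to show that $v'-v=o_p(n^{-1/2})$. Let $e$ now be the final conditional mean, so that $e(Y_0)=\mathsf E(R_k\mid Y_0)$. We have
$$F_k=X_{k+1}+\cdots+X_{k+b}-R_k,\qquad X_{k+1}+F_{k+1}-F_k=X_{k+b+1}+R_k-R_{k+1}.$$
The Markov property and stationarity give
$$v'=v-2\,\mathsf E\{\hat D^*e(Y_0)\}+O(\rho^b),\qquad\hat D^*=\dot X_0+\hat u(Y_{-1})-\hat u(Y_0).$$
The expectation equals $\int\varphi e$, where $\varphi(y)=\pi(y)\mathsf E(\hat D^*\mid Y_0=y)$. Since $\mathsf E(D_0^*\mid Y_0)=0$, we have $\|\varphi\|_\infty\lesssim n^{-c}$.

Let $S=(I-\Pi+\Pi\eta)^L$. By (A.3), $e$ equals $S(PS)^ke_0$ minus finitely many noise terms. Each is the image of some $\nu$ under a nonrandom operator that is bounded on $L^2$. By (A.4), these terms contribute $o_p(n^{-1/2})$ to $\int\varphi e$.

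Because $(I-\Pi)\Pi=0$,
$$S=\sum_{l<L}(\Pi\eta)^l(I-\Pi)+(\Pi\eta)^L.$$
The last term has norm $\lesssim n^{-2}$. So it suffices to bound each of the finitely many quantities
$$B=\int\varphi\;S_0PS_1\cdots PS_ke_0,\qquad S_i=(\Pi\eta)^{l_i}(I-\Pi),\quad l_i<L.\tag{A.7}$$

*Step 3: the bias.* We write (A.7) as an iterated integral in variables $x_{1-2q},\ldots,x_{k+q}$. For some $f$ with $|f|\le b$,
$$e_0(Y_k)=\mathsf E\{X_{k+1}+\cdots+X_{k+q}+f(Y_{k+q})\mid Y_k\}.$$
Also $\int\varphi h=\mathsf E\{\hat D^*h(Y_0)\}$, and this can be computed by starting the chain at $Y_{-q}\sim\pi$.

Thus $B$ is a sum of $q+1$ expressions of the following form. Start from a function of $x_{k+1},\ldots,x_{k+q}$ that is bounded by $b$. For $t=k+q,\ldots,1-q$, in decreasing order, do the following.

(a) If $0\le t\le k$, apply $I-\Pi$ in the variables $x_{t-q+1},\ldots,x_t$, and then apply $(\Pi\eta)^{l_t}$.

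(b) Multiply by a function of $x_{t-q},\ldots,x_t$ with $C^\beta$ norm $\lesssim1$. This function is $p$, $p\,x_t$ or $p\hat D^*$.

(c) Integrate out $x_t$.

Finally, integrate against $\pi$. The number of multiplications is at most a constant $C_0$ that depends only on $(q,k,L)$.

Call $x_{1-q},\ldots,x_k$ the tracked variables. In each of them, decompose the identity into $\Delta_0,\ldots,\Delta_{j_*}$ and $I-E_{j_*}$, and assign level $j_*+1$ to the last piece. Insert this decomposition before and after every multiplication. This produces $\lesssim1$ terms. Every nonzero term has three properties.

- The level of $x_s$ is zero at the start, and is zero just before $x_s$ is integrated out.
- The level of $x_s$ changes only at multiplications made at times $t\in[s,s+q]$. Indeed, $\Pi$ is diagonal in the decomposition, and the other multipliers do not involve $x_s$.
- When $I-\Pi$ is applied at time $i$, the levels of $x_{i-q+1},\ldots,x_i$ sum to more than $j_*$.

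Call a change of level from $j$ to $j'$ a *jump* if $|j-j'|>\epsilon j_*$, and call $\max(j,j')$ its height. Choose $\kappa$ so that $(\kappa-\lceil\beta\rceil+1)\epsilon\ge2\beta$. Apply Lemma A.3, or its adjoint, in the variable that jumps, with the other variables fixed. It shows that a multiplication containing a jump of height $j$ has $L^2$ operator norm $\lesssim2^{-\beta j}$. All other operations have norm $\lesssim1$.

Let $j_*a_t$ be the greatest height of a jump at time $t$, with $a_t=0$ if there is none. The term is then
$$\lesssim2^{-\beta j_*\sum_ta_t}.$$

Consider the level of $x_s$ when $I-\Pi$ is applied at time $i$, where $i-q<s\le i$. This level was reached from zero by multiplications at times in $(i,s+q]$. After the last jump among them, or from the start if there is none, the level moved by at most $C_0\epsilon j_*$. So the level is at most
$$j_*\Big(\max_{i<t\le s+q}a_t+C_0\epsilon\Big).$$
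The level must also return to zero through multiplications at times in $[s,i]$. Considering the first jump among these shows that it is at most
$$j_*\Big(\max_{s\le t\le i}a_t+C_0\epsilon\Big).$$

Summing over $s$ gives $\operatorname{cap}_i(a)\ge1-qC_0\epsilon$ for $i=0,\ldots,k$. By Lemma A.4 and homogeneity, $\sum_ta_t\ge(1-qC_0\epsilon)\underline c_{k+1}$. Hence
$$|B|\lesssim n^{-\beta(1-\epsilon)(1-qC_0\epsilon)\underline c_{k+1}}.$$
We have $\beta\underline c_{k+1}>1/2$, and $C_0$ does not depend on $\epsilon$. So $B=o(n^{-1/2})$ for small enough $\epsilon$. ∎

#### Proof of Theorem 3.3

All quantities from Section 2 refer to $p_0$. Write $V=V_{q+k}(p_0)$ and $s_t=\sum_{j\le k}s_{j,t}$. Fix $A>0$. For $|\tau|\le A$, let $\theta=\arccos(\tau/A)$. We construct a prior on conditional densities for each $\tau$, and show that the resulting mixtures form a Gaussian shift experiment in the limit.

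*Step 1: the priors.* Fix $j\in\{1,\ldots,k\}$. By Proposition 3.1, $\overline c_j<1/(2\beta)$. Take $G_1\le\cdots\le G_J$ attaining $\overline c_j$, and define $r_i$ and $\lambda_i$ by (A.1). Put $\alpha_i=\lambda_i/(2\overline c_j)$. Then
$$\sum_{i=0}^J\alpha_i=\tfrac12,\qquad\alpha_i>\beta\lambda_i .$$

Let $\epsilon>0$ be small. Choose a smooth function $\psi$ of period one, with $|\psi|\le1$ and $\int_0^1\psi=0$, that vanishes near the integers. We require $|\psi|=1$ outside a subset of $[0,1]$ of measure $O(n^{-\epsilon})$, and $\|\psi^{(l)}\|_\infty\le C_ln^{l\epsilon}$ for every $l$.

For $1\le i\le J$, divide $[0,1]^{r_i}$ into cells of side $h_i=1/\lceil n^{(1+\epsilon)/r_i}\rceil$. This grid has at least $n^{1+\epsilon}$ cells. Give each cell a *phase* $\zeta$, uniform on the complex unit circle. All phases are independent, across cells and across $i$ and $j$. Define
$$\Psi_i(x)=\zeta_{\text{cell of }x}\prod_{l=1}^{r_i}\psi(x_l/h_i).$$

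For a window $W\in[0,1]^{q+1}$, let $\Psi_i^+$ be $\Psi_i$ evaluated at its last $r_i$ coordinates. Let $\Psi_i^-$ be the complex conjugate of $\Psi_i$ evaluated at its first $r_i$ coordinates. Let $[f]_i$ denote $f$ with its last argument replaced by the midpoint of the grid interval of length $h_i$ that contains it. With $\iota=\sqrt{-1}$, define the *links*
$$\begin{aligned}
\mathcal L_0&=2n^{-\alpha_0}\operatorname{Re}(\Psi_1^+)\,[p_0D^*]_1/p_0,\\
\mathcal L_i&=2n^{-\alpha_i}\operatorname{Re}(\Psi_i^-\Psi_{i+1}^+)\,[p_0]_{i+1}/p_0\qquad(0<i<J),\\
\mathcal L_J&=2An^{-\alpha_J}\operatorname{Re}(e^{\iota\theta}\Psi_J^-)\,D .
\end{aligned}$$

Let $\delta$ be $\tau s_0n^{-1/2}$ plus the sum of all links for all $j\le k$, where $s_0$ is regarded as a function of the window. Put $p_{\tau,\zeta}=p_0(1+\delta)$ and $\delta_t=\delta(W_t)$.

Each $p_0\mathcal L_i$ integrates to zero in its last argument. For $i<J$, this holds on every grid interval, because $\int_0^1\psi=0$ and $\Psi_i^-$ does not involve that argument. For $i=J$, and for $p_0s_0$, it is the martingale property. Moreover,
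$$\|p_0\mathcal L_i\|_{C^\beta}\le Cn^{-\alpha_i+\beta(1+\epsilon)\lambda_i+\beta\epsilon},$$
which tends to zero if $\epsilon$ is small. So, for large $n$, $p_{\tau,\zeta}$ is a conditional density, and it converges to $p_0$ in $C^\beta$ uniformly in $\tau$ and $\zeta$. In particular, $|\delta|\le a_n$ for a polynomially small sequence $a_n$.

Start the series from $Y_0\sim\pi$ and run it for $n'=n+b$ steps under $p_{\tau,\zeta}$. Its last $n$ observations are within $o(1)$ of a stationary sample in total variation. It is therefore enough to prove the bound in this experiment.

Let $\mathbb M_\tau$ be the law of the path, averaged over the phases. For a set $\mathcal E$ of times, let
$$Z_\tau(\mathcal E)=\mathsf E_\zeta\prod_{t\in \mathcal E}(1+\delta_t).$$
Under $\mathbb M_\tau$, the conditional density of $X_t$ given the past is $p_0z_{\tau,t}$, where
$$z_{\tau,t}=Z_\tau(\{1,\ldots,t\})/Z_\tau(\{1,\ldots,t-1\}).$$
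This is a posterior mean of $1+\delta_t$, so $|z_{\tau,t}-1|\le a_n$.

*Step 2: two facts about $Z_\tau$.* Expand the product defining $Z_\tau(\mathcal E)$. At each time, a term selects $1$, or $\tau s_0n^{-1/2}$, or one link.

First, for every path and every set $\mathcal E$ of bounded size,
$$Z_\tau(\mathcal E)-Z_0(\mathcal E)=O(n^{-1/2}).\tag{A.8}$$
Terms containing $\tau s_0n^{-1/2}$ are of this order. The expectation of any other term factors over $j$. If the factor for $j$ contains all of $\mathcal L_0,\ldots,\mathcal L_J$, it is $O(n^{-1/2})$.

Otherwise some $\mathcal L_i$ is absent. Multiply all phases in grids $i+1,\ldots,J$ by $e^{\iota\theta}$. This preserves their law. It removes $\theta$ from $\mathcal L_J$, if that link is present, and leaves every other link that is present unchanged. So the factor does not depend on $\tau$. This proves (A.8).

For the second fact, call $(X_{t-r_i+1},\ldots,X_t)$ the *block* of grid $i$ ending at $t$. This block enters $\mathcal L_{i-1}$ at time $t$. Since $r_i+G_i=q+1$, it enters $\mathcal L_i$ at time $t+G_i$.

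Suppose that, in each grid, the blocks involved in $\mathcal E$ lie in distinct cells. A term then has nonzero mean only if its links form complete runs $\mathcal L_0,\ldots,\mathcal L_J$, with successive gaps $G_1,\ldots,G_J$. Different runs involve different phases.

A run for lag $j$ that ends at $t$ starts at $t-j$. Write each factor $2\operatorname{Re}(x)$ as $x+\bar x$. Only the product with no factor conjugated and the product with every factor conjugated survive averaging. The mean of the run is therefore $\tau n^{-1/2}\tilde s_{j,t}$. Here $\tilde s_{j,t}$ is bounded, and differs from $s_{j,t}=2D^*_{t-j}D_t$ only through the factors $|\Psi_i|^2$ and the midpoint approximations. Hence, for some $c'>0$,
$$\mathsf E|\tilde s_{j,t}-s_{j,t}|=O(n^{-c'})\tag{A.9}$$
under $p_0$ and under every $p_{\tau,\zeta}$. We count $\tau s_{0,t}n^{-1/2}$ as a run for lag zero, with $\tilde s_{0,t}=s_{0,t}$.

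*Step 3: localization.* Let $\Omega_t$ be the event that no cell of any grid contains more than $qK_0$ of the blocks ending by time $t$. If it fails, some cell contains $K_0$ disjoint blocks. The conditional densities are bounded, so
$$\Pr(\Omega_{n'}^c)\le Cn^{K_0}n^{-(1+\epsilon)(K_0-1)}\to0$$
for a large constant $K_0$. On $\Omega_t$, each phase occurs in a bounded number of the factors $1+\delta_s$, $s\le t$.

Fix a path in $\Omega_t$. Consider the posterior of the phases, whose density is proportional to $\prod_{s<t}(1+\delta_s)$. Let $\mathcal B_0$ be the set of phases in $\delta_t$. Let $\mathcal B_{l+1}$ consist of $\mathcal B_l$ and all phases that share a factor $1+\delta_s$, $s<t$, with a member of $\mathcal B_l$.

Let $\phi_l$ be the posterior mean of $\delta_t$ given the phases outside $\mathcal B_l$. It depends only on the phases in $\mathcal B_{l+1}$. For fixed $l$, a bounded number of factors meet $\mathcal B_{l+1}$. So the conditional law of these phases, given all the others, has density $1+O(a_n)$ with respect to the prior. Since $\phi_{l+1}$ is the mean of $\phi_l$ under that law,
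$$\operatorname{osc}\phi_{l+1}\le C_la_n\operatorname{osc}\phi_l ,$$
where $\operatorname{osc}$ denotes supremum minus infimum over the phases.

Fix $l_0\ge k$ with $a_n^{l_0}=o(n^{-1/2})$. Let $\mathcal E_t$ be the set of times $s<t$ whose factors meet $\mathcal B_{l_0}$. This set has bounded size and does not depend on $\tau$. Both $z_{\tau,t}$ and $Z_\tau(\mathcal E_t\cup\{t\})/Z_\tau(\mathcal E_t)$ are averages of $1+\phi_{l_0}$. Therefore
$$z_{\tau,t}=Z_\tau(\mathcal E_t\cup\{t\})/Z_\tau(\mathcal E_t)+o(n^{-1/2})\qquad\text{uniformly on }\Omega_t.\tag{A.10}$$
With (A.8), this gives $z_{\tau,t}-z_{0,t}=O(n^{-1/2})$ on $\Omega_t$.

Let $t_0=(l_0+2)q$. Call a time $t>t_0$ *clean* if, in every grid, each block ending in $[t-t_0,t]$ is alone in its cell among the blocks ending by $t$. Two given blocks share a cell with probability at most $Cn^{-1-\epsilon}$. This holds even if they overlap, because each coordinate of the later block must fall in an interval determined by an earlier observation. So $t$ is clean with probability $1-O(n^{-\epsilon})$.

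At a clean time, the second fact of Step 2 applies to $\mathcal E_t\cup\{t\}$, and this set contains every run that ends at $t$. On $\Omega_t$, (A.10) then becomes
$$z_{\tau,t}=1+\tau n^{-1/2}\sum_{j\le k}\tilde s_{j,t}+o(n^{-1/2}).\tag{A.11}$$

*Step 4: local asymptotic normality.* Work under $\mathbb M_0$, and set $s_t=0$ for $t\le t_0$. The variables
$$\xi_{\tau,t}=(z_{\tau,t}/z_{0,t}-1)\mathbb 1(\Omega_{t-1})$$
are martingale differences bounded by $Ca_n$. We claim that
$$\sum_{t\le n'}\mathsf E(\xi_{\tau,t}-\tau n^{-1/2}s_t)^2\to0.\tag{A.12}$$
On $\Omega_t$ at clean times, this follows from (A.9) and (A.11). On $\Omega_t$ at other times, and on $\Omega_{t-1}^c$, the square is $O(1/n)$. These events have probability $o(1)$ uniformly in $t>t_0$. The event $\Omega_{t-1}\setminus\Omega_t$ occurs at most once, and contributes $O(a_n^2)$ in total. This proves (A.12).

Since $p_{0,\zeta}\to p_0$ uniformly, Lemma A.1 gives $n^{-1}\sum_ts_t^2\to V$ in probability. Hence $\sum_t\xi_{\tau,t}^2\to\tau^2V$ in probability. Put $\Xi_n=A^{-1}\sum_t\xi_{A,t}$. McLeish's theorem gives $\Xi_n\Rightarrow\mathrm N(0,V)$.

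By (A.12), the martingale $\sum_t(\xi_{\tau,t}-\tau\xi_{A,t}/A)$ tends to zero in mean square. Expanding the logarithm on $\Omega_{n'}$ gives
$$\log(d\mathbb M_\tau/d\mathbb M_0)=\tau\Xi_n-\tau^2V/2+o_p(1).\tag{A.13}$$

*Step 5: the LRV under the priors.* We show that, in prior probability,
$$v(p_{\tau,\zeta})=v+\tau Vn^{-1/2}+o_p(n^{-1/2}).\tag{A.14}$$

Let $\Phi$ be a function of $X_{1-q},\ldots,X_{3b}$ with $\|\Phi\|_\infty\lesssim1$. Let $\mathsf E_{\tau,\zeta}\Phi$ be its mean for given phases.

Changing one phase in a grid with $K'$ cells affects only paths with a block in that cell. It therefore changes $\mathsf E_{\tau,\zeta}\Phi$ by $\lesssim1/K'$. By the Efron–Stein inequality, the prior variance of $\mathsf E_{\tau,\zeta}\Phi$ is $\lesssim n^{-1-\epsilon}$.

Up to time $3b$, all blocks in each grid lie in distinct cells, except on an event of probability $\lesssim n^{-1-\epsilon}$. This holds under both $p_0$ and $\mathbb M_\tau$. Outside that event, Step 2 expresses $Z_\tau(\{1,\ldots,3b\})$ as a sum over collections of runs. Collections of two or more runs contribute $\lesssim1/n$. With (A.9), this gives
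$$\mathsf E_{\tau,\zeta}\Phi=\mathsf E_{p_0}\Phi+\tau n^{-1/2}\,\mathsf E_{p_0}\Big(\Phi\sum_{j\le k}\sum_{t=j+1}^{3b}s_{j,t}\Big)+o_p(n^{-1/2}).\tag{A.15}$$

Let $\mathsf E'$ denote stationary expectation under $p_{\tau,\zeta}$. If $\Phi$ depends only on observations after time $b$, then $\mathsf E'\Phi=\mathsf E_{\tau,\zeta}\Phi+o(1/n)$.

Apply (A.15) to $\dot X_{3b}$, $u(Y_{3b})$ and $w(Y_{3b})$. It shows that $\mathsf E'\dot X_0$, $\mathsf E'u$ and $\mathsf E'w$ are $O_p(bn^{-1/2})$. By geometric mixing,
$$\mathsf E'U_b=v(p_{\tau,\zeta})+(2b+1)(\mathsf E'\dot X_0)^2+2(\mathsf E'\dot X_0)(\mathsf E'w+\mathsf E'u)+O(\rho^b).$$
So $\mathsf E'U_b=v(p_{\tau,\zeta})+o_p(n^{-1/2})$.

Now take $\Phi=\sum_{j\le b}s_{j,3b}$. Coboundaries have mean zero under every stationary law, so $\mathsf E'\Phi=\mathsf E'U_b-v$. By the orthogonality in Lemma A.1(iii), the right side of (A.15) is $\tau Vn^{-1/2}+o_p(n^{-1/2})$. This proves (A.14).

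*Step 6: conclusion.* The truncated loss is bounded and Lipschitz. By (A.14), for each $\tau$, the maximal risk of $\hat v$ over any fixed $C^\beta$ neighborhood of $p_0$ is at least
$$\mathsf E_{\mathbb M_\tau}\min\big[\{n^{1/2}(\hat v-v)-\tau V\}^2,\,T\big]-o(1).$$

Under (A.13), the asymptotic minimax theorem (Le Cam and Yang, 2000) applies. It states that the supremum, over finite sets of $\tau\in[-A,A]$, of the lower limit of the largest of these risks is at least the minimax risk for estimating $\tau V$ from one $\mathrm N(\tau V,V)$ observation with $|\tau|\le A$. As $A\to\infty$, that risk tends to $\mathsf E\min(VZ^2,T)$, where $Z$ is standard normal. Letting $T\to\infty$ completes the proof. ∎

#### Proof of Corollary 3.4

By the choice of $k$ and Proposition 3.1,
$$k/\Lambda\le1/(2\beta)<\underline c_{k+1}\le(k+H+3)/\Lambda .$$
Since $H\le q$, this gives the bounds on $m$.

Theorem 3.2 and a subsequence argument bound the limiting maximal risk of $\hat v_m$ over a small neighborhood of $p_0$ by the supremum of $V_m$ over that neighborhood. By continuity, $\overline{\mathcal R}(p_0)\le V_m(p_0)$.

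If $k\ge1$, then $\overline c_{k-1}<\underline c_k\le1/(2\beta)$, so Theorem 3.3 applies with $k-1$. It applies with $k$ itself if $k=0$, or if $1/(2\beta)\notin[\underline c_k,\overline c_k]$. ∎

#### Proof of Corollary 4.1

We use the selection rule of Lepski (1990). The classes $\mathcal C_j=\mathcal P(j,1/j,j)$ increase with $j$, and each $\mathcal P(q,\beta,M)$ is contained in one of them. By Theorem 3.2, there are estimators $\hat v^{(j)}$ and increasing sequences $T_j$ and $n_j$ such that
$$\sup_{\mathcal C_j}\Pr\{n^{1/2}|\hat v^{(j)}-v|>T_j\}\le2^{-j}\qquad(n\ge n_j).$$

Let $j_n=\max\{j:n_j\le n\}$. Let $\hat\jmath$ be the least $j\le j_n$ such that $n^{1/2}|\hat v^{(i)}-\hat v^{(j)}|\le2T_i$ for all $i\in[j,j_n]$. Put $\hat v=\hat v^{(\hat\jmath)}$.

Suppose that $p\in\mathcal C_j$ and $j\le j_n$. With probability at least $1-2^{1-j}$, we have $n^{1/2}|\hat v^{(i)}-v|\le T_i$ for all $i\in[j,j_n]$. On this event, $\hat\jmath\le j$ and $n^{1/2}|\hat v-v|\le3T_j$. Since $j$ can be taken arbitrarily large, the result follows. ∎

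#### Proof of Proposition 4.2

Treat each observation as one variable in $[0,1]^d$, and use polynomials of total degree at most $\kappa$. Lemmas A.1 and A.3 and their proofs are unchanged, with $g(x)$ in place of the output $x$. Lemma A.2 holds with $qd$ in place of $q$.

A level-$j$ partition now has $2^{dj}$ cells, so the new choice of $j_*$ preserves (A.4). In Step 3 of the proof of Theorem 3.2, the multiplier $p\,x_t$ becomes $p\,g(x_t)$, and the final exponent is divided by $d$.

In the proof of Theorem 3.3, take $h_i=1/\lceil n^{(1+\epsilon)/(dr_i)}\rceil$. Multiply $\psi$ over all $dr_i$ coordinates, and use centers of cubes in place of midpoints. Each grid still has at least $n^{1+\epsilon}$ cells. The Hölder constraint becomes $\alpha_i>\beta\lambda_i/d$, which holds when $\overline c_j<d/(2\beta)$. No other step involves $d$. ∎

### A.3 Proof of lemmas

**Proof of Lemma A.1.** (i) The density of $P^q$ is a product of $q$ conditional densities, so it lies in $[M^{-q},M^q]$. Doeblin's condition gives geometric convergence in total variation. One further application of $P^q$ gives uniform convergence of densities. Since $\pi\ge M^{-q}$, maximal correlations decay geometrically, and the variance bound follows.

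(ii) The density of $P^q$ is in $C^\beta$, and hence so are $\pi$ and $1/\pi$. Thus $P^q$ and its time reversal map bounded functions boundedly into $C^\beta$. Also, $P$ and its time reversal are bounded on $C^\beta$. Apply these facts term by term to the defining series, using (i).

(iii) The definitions give $\mathsf E(D_t\mid Y_{t-1})=0$ and $\mathsf E(D_t^*\mid Y_t,Y_{t+1},\ldots)=0$. The first identity gives the martingale property and $\mathsf E(U_k)=v$. If $i<j$, then $s_{i,t}$ and $D_t$ are functions of $Y_{t-j},\ldots,Y_t$. The second identity therefore gives $\mathsf E(s_{i,t}s_{j,t})=0$.

The Poisson equation for $\chi$ gives $U_0-v=s_{0,1}+\chi(Y_0)-\chi(Y_1)$. For $j\ge1$,
$$U_j-U_{j-1}=2\{\dot X_0-u(Y_0)\}D_j+2u(Y_0)D_{j+1}.$$
Shifting the last term back by one step turns the right side into $2D_0^*D_j=s_{j,j}$.

(iv) The defining series converge uniformly over the class, and each term is continuous in $p$. This gives continuity.

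Both $\dot X_t-D_t$ and $\dot X_t-D_t^*$ are coboundaries, so $\mathsf E(D_0^2)=\mathsf E(D_0^{*2})=v$. By (i), $\mathsf E(s_{j,0}^2)=4v^2+O(\rho^j)$.

On a constant window $(x,\ldots,x)$, both $D$ and $D^*$ equal $x-\mu$. They are continuous, and all path densities are positive. Hence $\mathsf E(s_{j,0}^2)>0$ for every $j\ge1$. ∎

**Proof of Lemma A.2.** Use cells of side of order $n^{-1/(2q)}$. Estimate $\pi$ by the histogram of $Y_t$. Estimate $u$ by the cell averages of $\sum_{j=0}^b(X_{t-j}-\hat\mu)$, where $\hat\mu$ is the mean of $X_t$ over the batch.

By Bernstein's inequality and a union bound, the stochastic errors are uniformly $\lesssim n^{-1/4}$ with probability tending to one. The biases are $\lesssim n^{-\min(\beta,1)/(2q)}$. The same bounds hold for the reciprocal of the histogram, which we set to zero on empty cells.

Replace each estimate by its nearest point, in supremum norm, in a finite $1/n$-net of $\{f:\|f\|_{C^\beta}\le\log n\}$. For large $n$, this at most doubles the error and adds $1/n$. ∎

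**Proof of Lemma A.3.** Let $\mathcal I$ be an interval of level $j-1$, contained in an interval $\mathcal I'$ of level $j'$. On $\mathcal I$, the function $f$ is within $C\|f\|_{C^\beta}2^{-\beta j}$ of its Taylor polynomial of degree $\lceil\beta\rceil-1$. By Markov's inequality for polynomials, $h$ is within
$$C2^{-(j-j')(\kappa-\lceil\beta\rceil+1)}\sup_{\mathcal I'}|h|$$
of its Taylor polynomial of degree $\kappa-\lceil\beta\rceil$.

The product of the two Taylor polynomials has degree at most $\kappa$, so $I-E_{j-1}$ annihilates it. Square the remaining error and integrate, using $|\mathcal I'|\sup_{\mathcal I'}h^2\le C\int_{\mathcal I'}h^2$. ∎

**Proof of Lemma A.4.** For $\lambda>0$, let $\mathcal S_\lambda=\{t:a_t>\lambda\}$. Let $G_i(\lambda)$ be the distance from the last point of $\mathcal S_\lambda$ not exceeding $i$ to the first point exceeding $i$. Set it to infinity if either point does not exist. Exactly $\{q+1-G_i(\lambda)\}_+$ summands of $\operatorname{cap}_i(a)$ exceed $\lambda$. Hence
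$$\operatorname{cap}_i(a)=\int_0^\infty\{q+1-G_i(\lambda)\}_+\,d\lambda .$$

Fix $\lambda$ and sum the integrand over the $k$ given values of $i$. A gap of $\mathcal S_\lambda$ that contains $G$ of these values has length at least $G$, so it contributes at most $G(q+1-G)_+$. The gaps that contribute have $1\le G\le q$, their values of $G$ sum to at most $k$, and there are at most $|\mathcal S_\lambda|-1$ of them. By (3.2), the sum is at most $k|\mathcal S_\lambda|/\underline c_k$.

Integrating over $\lambda$ gives $k\le k\sum_ta_t/\underline c_k$. ∎
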